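# An instability window for the identification algorithm with gradient filtering

Claude

*Autonomous unpublished manuscript*

The stochastic gradient identification algorithm with filtering is studied for Gaussian systems with a slow pole. For a first-order autoregression with variance $g$ and correlation time $T$, its region of almost sure stability is found up to absolute constant factors. The critical value of $\tau g$ is of order $\min\{1,\max(1/T,\,p^5T^4)\}$, where $\tau$ is the constant stepsize and $p$ is the coefficient of filtering. Hence, if $p=\alpha\tau$ and $T^{-4/5}\ll\alpha/g\ll1$, the stable stepsizes do not form an interval: reducing the stepsize can make the estimates diverge exponentially. A sufficient condition for instability is proved for Gaussian ARX systems of any order with one slow positive pole. For a Gaussian random walk and stepsizes $\tau_0/(k+k_0)$, the logarithm of the error is shown to be of order $k^{1/6}$ in probability.

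## 1. Introduction

We consider two recursive estimates of a parameter vector $\hat\theta$, both built from the negative stochastic gradient $\eta$ of the squared prediction error. The algorithm with no filtering is

$$(*)\qquad \theta(k+1)=\theta(k)+\tau(k)\,\eta(k+1).$$

The algorithm with filtering is

$$(**)\qquad\begin{cases}\theta(k+1)=\theta(k)+\tau(k)\,d(k),\\ d(k+1)=d(k)+\alpha\tau(k)\big(\eta(k+1)-d(k)\big),\end{cases}$$

where $\theta(0)=\theta_0$, $d(0)=0$ and $p=\alpha\tau(k)\in(0,1)$. The first is the LMS algorithm. The second is LMS with momentum $1-p$ and with the gradient delayed by one step.

Gondzio [8] analysed both for stable systems and decreasing stepsizes, and simulated them with constant stepsizes. He noted that only heuristic ways of choosing $\alpha$ were available. Since (**) ties the filter to the stepsize, a smaller $\tau$ also means a longer filter memory. We therefore ask:

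*If $\alpha$ is fixed and (**) is stable with some constant stepsize, is it stable with every smaller one?*

Averaging suggests that it is, because the differential equation associated with (**) in [8] is stable for all $\alpha>0$. We shall prove that the answer is no, already for $y(k)=ay(k-1)+e(k)$ with Gaussian noise. Put $g=Ey^2$ and $T=1/(1-a^2)$. Up to absolute constant factors, (**) is almost surely stable exactly when

$$\tau g\lesssim \min\{1,\ \max(1/T,\ p^5T^4)\}. \tag{1}$$

Thus the admissible stepsize falls by a factor of order $T$ as the memory $1/p$ grows from $T^{4/5}$ to $T$. Among the stepsizes with $\tau g$ small, the coupling $p=\alpha\tau$ gives the instability window

$$1\lesssim \tau gT\lesssim (g/\alpha)^{5/4}.$$

Algorithm (*) is stable for all $\tau g<2/3$, whatever $T$ is.

For independent data and small stepsizes, momentum is essentially equivalent to a change of stepsize [14]. For dependent data, sufficient conditions for stability are given in [4] for general linear algorithms with small stepsizes, and in [9] for normalized LMS with small momentum.

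The closest work is that of Banman et al. [2], who identified parametric resonance as a cause of divergence of momentum methods. Their theorem concerns periodic variation of the data. They treat random variation by experiment, and leave open the analytic description of the stable parameters. Formula (1) gives such a description for (**) in a random model.

Oscillators with random frequency are a classical subject. Their weak noise expansion [1] accounts for the term $1/T$ in (1), and approximate stability diagrams for Ornstein–Uhlenbeck noise are given in [11]. The term $p^5T^4$ lies outside the weak noise range and comes from the zeros of $y$. We know of no earlier form of this term, or of the rate $k^{1/6}$ that the same mechanism gives for a random walk.

Section 2 presents the method used for the lower bounds. The theorems are proved in section 3 and applied to the choice of $\alpha$ in section 4. The computations are collected in the appendix.

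## 2. Unitary operator method

Growth of a product of random matrices can be deduced from the norms of averaged unitary operators. The idea is due to Furstenberg [5], and was developed for dependent and nonstationary products by Virtser [13] and Goldsheid [7]. We prove the version needed here.

For $M\in SL(2m,\mathbb R)$ and $f\in L^2(\mathbb R^{2m\times 2m})$, put $(U(M)f)(Z)=f(M^{-1}Z)$. This is a unitary representation. Matrix norms are operator norms.

Fix a unit vector $w\in\mathbb R^m$, and let

$$\Xi_i=\begin{bmatrix}0&I\\-r_i^2ww^T&0\end{bmatrix},\qquad S_i=\exp\Xi_i,\qquad (r_0,r_1,r_2)=(2\pi,1,2).$$

**THEOREM 1** (after Furstenberg).

1° *If $M_1,\dots,M_J\in SL(2m,\mathbb R)$ are independent and $t\ge1$, then*

$$P(\|M_J\cdots M_1\|\le t)\le t^{2m^2}\prod_j\|EU(M_j)\|.$$

2° *There is $\varepsilon\in(0,1)$ such that every random $M\in SL(2m,\mathbb R)$ satisfies*

$$\|EU(M)\|\le\exp(-\varepsilon P_*^3),\qquad P_*=\min_iP(\|M-S_i\|<\varepsilon).$$

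**Proof of Theorem 1.** Let $f_t$ be the indicator of $\{\|Z\|\le t\}$. The inner product $(U(M)f_1,f_t)$ is nonnegative, and equals $\|f_1\|^2$ when $\|M\|\le t$. Take $M=M_J\cdots M_1$, pass to expectations, and use $\|f_t\|=t^{2m^2}\|f_1\|$. This gives 1°.

For 2°, we claim that for some $\varepsilon$

$$\sum_{i=1,2}\|U(M_i)f-U(M_0)f\|^2\ge8\varepsilon \tag{2}$$

whenever $\|f\|=1$ and $\|M_i-S_i\|<\varepsilon$ for $i=0,1,2$.

Suppose not. Then there are probability measures $|f_j|^2dZ$ which are asymptotically invariant, in total variation, under matrices tending to $S_0^{-1}S_1$ and $S_0^{-1}S_2$. Map an invertible $Z$ to the complete flag spanned by its successive columns. The space of flags is compact, so a weak limit of the image measures is invariant under both limit matrices.

These matrices preserve the plane spanned by $(w,0)$ and $(0,w)$. Each flag determines a line in this plane, namely its first nonzero intersection with the plane. Since $S_0$ is the identity on the plane, we obtain a law on lines which is invariant under

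$$\begin{bmatrix}\cos r&r^{-1}\sin r\\-r\sin r&\cos r\end{bmatrix}\qquad\text{for } r=1\text{ and } r=2.$$

Each of these matrices is conjugate to an irrational rotation, and its only invariant law of the slope is the Cauchy law with scale $r$. This is a contradiction, so (2) holds.

Apply (2) to three independent copies of $M$. With $M'$ denoting one copy, we get

$$1-\|EU(M)f\|^2=\tfrac12E\|U(M)f-U(M')f\|^2\ge2\varepsilon P_*^3,$$

which proves 2°. ■

## 3. Analysis of the algorithm

### 3.1. Problem formulation

The system is

$$A(q^{-1})y(k)=B(q^{-1})u(k)+e(k),$$

where $q^{-1}$ is the backward shift, $A(z)=1+\hat a_1z+\dots+\hat a_nz^n$ and $B(z)=\hat b_1z+\dots+\hat b_lz^l$. We allow $l=0$. The sequences $e$ and $u$ are independent centred Gaussian white noises with positive variances. We assume that

$$A(z)=(1-az)A_0(z),\qquad 0\le a\le1,\qquad A_0(z)\neq0\ \text{ for } |z|\le1. \tag{3}$$

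The polynomials $A_0$, $B$ and the variances are fixed, and constants never depend on $a$. When $a<1$, the system is taken in its stationary state and $T=1/(1-a^2)$.

Let $m=n+l$ and $\hat\theta=(\hat a_1,\dots,\hat a_n,\hat b_1,\dots,\hat b_l)^T$. The regressors

$$\psi_k=(-y(k),\dots,-y(k-n+1),u(k),\dots,u(k-l+1))^T$$

form a Markov chain, and $\eta(k+1)=\psi_k\big(y(k+1)-\theta^T(k)\psi_k\big)$.

The *first-order system* is $y(k)=ay(k-1)+e(k)$. For it we may assume $Ee^2=1$, since rescaling $y$ only rescales $\tau$ and $\alpha$, leaving $p$ and $\tau Ey^2$ unchanged. When $a=1$, we take $y(0)$ independent of the noise and distributed as $e(1)$.

### 3.2. Error equations

Put $x_k=\theta(k)-\hat\theta$, $v_k=\tau(k)d(k)=x_{k+1}-x_k$ and $z_k=(x_k,v_k)$. Algorithm (**) becomes

$$z_{k+1}=F_kz_k+\begin{bmatrix}0\\ \gamma_k\psi_ke(k+1)\end{bmatrix},\qquad F_k=\begin{bmatrix}I&I\\-\gamma_k\psi_k\psi_k^T&(1-p_k)I\end{bmatrix}, \tag{4}$$

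where $\gamma_k=\alpha\tau(k)\tau(k+1)$ and $1-p_k=(1-\alpha\tau(k))\,\tau(k+1)/\tau(k)$. Note that $\det F_k\ge(1-p_k)^m$.

For a constant stepsize we have $p_k=p$ and $\gamma_k=\gamma=p\tau$. In the stationary case the Lyapunov exponent

$$\lambda=\lim k^{-1}\log\|F_{k-1}\cdots F_0\|=\lim k^{-1}E\log\|F_{k-1}\cdots F_0\|$$

exists with probability 1 (wp1) [6].

We call the algorithm *stable* if $\lambda<0$. Then (4) has a unique stationary solution [3, Theorem 1.1], and all solutions approach it exponentially wp1.

We call it *unstable* if $\lambda>0$. Then, wp1, the initial states for which $\limsup k^{-1}\log|z_k|<\lambda$ lie in a proper affine subspace. Indeed, this set is closed under affine combinations. If it were the whole space, taking differences of solutions would contradict the definition of $\lambda$.

The first lemma will let us use the prescribed initial state $(\theta_0,0)$.

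**LEMMA 1.** *For the first-order system and any $\theta_0$, the conditional law of $z_2$ given $y(2),y(3),\dots$ depends only on $y(2)$, and wp1 gives mass zero to every line.*

**Proof.** The first claim is the Markov property. The vector $z_2$ is an invertible affine function of

$$\eta(1)=-y(0)\big(y(1)+\theta_0y(0)\big),\qquad \eta(2)=-y(1)\big(y(2)+\theta_0y(1)\big).$$

If $y(2)\ne0$, every nontrivial combination of these is a nonconstant polynomial in $(y(0),y(1))$. This pair has a conditional density. ■

The second lemma treats a block of $N$ steps. Let $\Lambda=\operatorname{diag}(I,NI)$. The *block matrix* $M$ is $\Lambda F_{N-1}\cdots F_0\Lambda^{-1}$, divided by the positive scalar that makes its determinant 1.

**LEMMA 2.** *For every $L\ge1$ there are $\delta,\kappa>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$, $(1-a)N\le L$, and for some $\chi\in[1/L,L]$*

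$$|Np_k|\le\delta,\qquad |N^3\gamma_k-\chi|\le\delta\qquad(0\le k<N).$$

*Then*

$$\|E[U(M)\mid\psi_0,\psi_N]\|\le e^{-X(\psi_0,\psi_N)},$$

*where the function $X$ has values in $[0,1]$ and depends only on the system, $N$ and $L$. Moreover, $E[X\mid\psi_0]\ge\kappa$ when $|\psi_0|\le\kappa\sqrt N$.*

**Proof.** Take $w=-n^{-1/2}(1,\dots,1,0,\dots,0)^T$, with $n$ ones. Let $\zeta:\mathbb R\to[0,1]$ be smooth, with compact support in $(0,1)$ and $\int_0^1(1-\zeta^2)\le\delta$. Define

$$h_i(k)=r_i\sqrt{N/(n\chi)}\;\zeta(k/N),\qquad \Gamma=\Big\{\max_{0\le k<N}|\psi_k|\le\delta\sqrt N\Big\}.$$

Adding $h_i$ to $y$, with $u$ unchanged, adds to $\psi_k$ the vector $r_i\sqrt{N/\chi}\,\zeta(k/N)w+O_\delta(N^{-1/2})$. For large $N$ it changes neither $\psi_0$ nor $\psi_N$.

We have

$$\Lambda F_k\Lambda^{-1}=I+\frac1N\begin{bmatrix}0&I\\-N^2\gamma_k\psi_k\psi_k^T&-Np_kI\end{bmatrix}.$$

For paths in $\Gamma+h_i$ and large $N$, the bracketed matrices are bounded, and their mean distance from $\Xi_i$ is $O(\delta)$. By telescoping, the product differs from $(I+\Xi_i/N)^N$, and hence from $S_i$, by $O(\delta)$. Since $\det S_i=1$, we can fix $\delta$ and then $N_0$ so that

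$$\|M-S_i\|<\varepsilon\quad\text{on }\Gamma+h_i. \tag{5}$$

Adding $h_i$ to $y$ is the same as adding $A(q^{-1})h_i$ to $e(1),\dots,e(N)$. By (3) and $(1-a)N\le L$, each entry of this shift is $O(N^{-1/2})$. After the noises are scaled to unit variance, the squared length of the shift is therefore at most a constant $C_1$.

Given $\psi_0$ and $\psi_N$, the scaled noise vector has the standard Gaussian law $\mu$ on an affine subspace parallel to the shift. For such a shift $h$, the Cauchy–Schwarz inequality gives $\mu(\Gamma)^2\le e^{|h|^2}\mu(\Gamma+h)$. Therefore

$$P(\Gamma+h_i\mid\psi_0,\psi_N)\ge e^{-C_1}\Pi^2,\qquad \Pi=P(\Gamma\mid\psi_0,\psi_N).$$

By (5) and Theorem 1, we may take $X=\varepsilon e^{-3C_1}\Pi^6$.

Since $E[\Pi^6\mid\psi_0]\ge P(\Gamma\mid\psi_0)^6$, it remains to bound the last probability. The coefficients of $(1-z)/(1-az)$ have absolute sum at most 2. So the impulse response of $1/A$ has total variation bounded uniformly in $a$, and summation by parts gives

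$$\max_{k<N}|\psi_k|\le C|\psi_0|+C\max_{j\le N}\Big(\Big|\sum_{i=1}^je(i)\Big|+\Big|\sum_{i=1}^ju(i)\Big|\Big).$$

Brownian motion stays in any given neighbourhood of zero during $[0,1]$ with positive probability. Hence the second term is at most $\delta\sqrt N/2$ with probability bounded away from zero. Any sufficiently small $\kappa$ now has the required property. ■

Consider consecutive blocks satisfying Lemma 2, and condition on the values of $\psi$ at their endpoints. By the Markov property, the block matrices become independent. Let $\mathbf M$ be their product and $\Sigma=\sum_jX(\psi_{jN},\psi_{(j+1)N})$. Theorem 1 gives

$$P\big(\log\|\mathbf M\|\le\Sigma/(4m^2)\big)\le Ee^{-\Sigma/2}. \tag{6}$$

This remains true if $\mathbf M$ also includes an initial and a final stretch of any length, conjugated and normalized in the same way, because $\|EU\|\le1$ always. Undoing the normalization, we have

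$$\Big\|\prod_kF_k\Big\|\ge N^{-1}\|\mathbf M\|\prod_k(1-p_k)^{1/2}. \tag{7}$$

### 3.3. Stability with a constant stepsize

**THEOREM 2.** *Let the system satisfy (3) with $a<1$, and let $L\ge1$. There is $c>0$, depending only on $L$, $A_0$, $B$ and the noise variances, such that the conditions*

$$\tau\le1,\qquad p\tau T^3\ge1/L,\qquad p^5T^3\le c\tau$$

*imply $\lambda\ge c\,(p\tau)^{1/6}T^{-1/2}$.*

**Proof of Theorem 2.** Put $R_1=\gamma^{1/6}T^{-1/2}$ and $N=\lceil\gamma^{-1/3}\rceil$. The assumptions give $\gamma\le p\le c^{1/5}$ and $p\le c^{1/6}R_1$. Consequently

$$1\le N^3\gamma\le8,\qquad (1-a)N\le N/T\le2L^{1/3},\qquad Np\le2(cL)^{1/6}.$$

For small $c$, Lemma 2 applies with $8L$ in place of $L$.

The vector $\psi_0$ is a fixed linear function of $y(0)$, of $n-1$ differences of successive outputs, and of $l$ inputs. The variance of $y(0)$ is $O(T)$, and the other variances are bounded. By Šidák's inequality [12], the centred Gaussian measure of a symmetric rectangle is at least the product of the marginal probabilities. Thus

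$$EX\ge\kappa P(|\psi_0|\le\kappa\sqrt N)\ge c'\sqrt{N/T}.$$

The process $\psi$ is mixing, so for $J$ blocks $\Sigma/J\to EX$ wp1. From (6) and (7),

$$\lambda\ge\frac{EX}{4m^2N}+\frac12\log(1-p)\ge c''R_1-p,$$

where $c''$ does not depend on $c$. Since $p\le c^{1/6}R_1$, the theorem follows for small $c$. ■

For example, fix any $\alpha$ and take $\tau=\alpha^{-1/2}T^{-3/2}$. For large $T$ the algorithm is unstable, although $\tau E|\psi|^2=O(T^{-1/2})$.

For the first-order system we can locate the whole stability boundary. Put

$$s=\tau g,\qquad s_*=\min\{1,\max(1/T,\ p^5T^4)\},\qquad R=\min\{psT,\ (ps)^{1/6}T^{-2/3}\}.$$

**THEOREM 3.** *There are absolute constants $c,C>0$ such that, for the stationary first-order Gaussian system with $|a|<1$ and for all $p\in(0,1)$ and $s>0$:*

1° *If $s\le cs_*$, then $\lambda\le-c\min(p,s)$.*

2° *If $s\ge Cs_*$, then $\lambda>0$, and for every $\theta_0$*

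$$\limsup_{k\to\infty}k^{-1}\log|\theta(k)-\hat\theta|\ge\lambda\quad\text{wp1}.$$

3° *If $Cs_*\le s\le4$, then $cR\le\lambda\le CR$.*

The proof has three ingredients:

- quadratic Lyapunov functions give the upper bounds;
- an expansion of the type used in [1] treats the case where $y$ varies faster than the estimate oscillates;
- Theorem 2 gives the lower bound in the opposite case.

**Proof of Theorem 3.** The matrices $F_k$ depend only on $y(k)^2$, so in estimating $\lambda$ we may assume $a\ge0$. Let $\omega=\sqrt{ps}$ and $D=\min(p,s)$. With $Ee^2=1$ we have $g=T$ and $R_1=\omega^{1/3}T^{-2/3}$.

The appendix proves the following estimates, with absolute constants:

$$2\lambda\le-c_1D+C_1\Big(ps^2+\omega t^2+\frac1T\min\Big(\frac1t,\frac sp\Big)\Big)\qquad(0\le t\le1), \tag{8}$$

$$2\lambda\le-c_1D+C_1D\,sT\,(1+pT+sT)\qquad(s\le1/2), \tag{9}$$

$$\lambda=\frac p2\Big(s\big(T+\tfrac12\big)-1\Big)+O\big(\omega(\omega T+p/\omega)^2\big)\qquad\Big(p\le\omega\le\frac1{2T}\Big). \tag{10}$$

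*Proof of 1°.* Here $s\le c$, so $ps^2\le cD$. Put $K_1=\max(1,4C_1/c_1)$. There are three cases.

- If $pT\le K_1$, then $sT\le cK_1^5$, and we use (9).
- If $pT>K_1$ and $s\le p$, we use (8) with $t=0$. Its last term is $C_1s/(pT)\le c_1D/4$.
- If $pT>K_1$ and $s>p$, then $\omega T\ge1$ and $s\le cp^5T^4$. We use (8) with $t=(\omega T)^{-1/3}$, for which
$$\omega t^2=\frac1{Tt}=R_1=p\Big(\frac s{p^5T^4}\Big)^{1/6}\le c^{1/6}D.$$

In each case $2\lambda\le-c_1D/2$ when $c$ is small.

*Proof of 3°.* Take $C\ge16$. Then $s_*<1$, and so

$$sT\ge C,\qquad p^5T^4\le s/C,\qquad \tau=s/T\le1.$$

Since $p/\omega=\omega T/(sT)\le\omega T$, formula (10) gives, for $\omega T\le1/2$,

$$\lambda=\omega^2T\Big(\frac12+\frac1{4T}-\frac1{2sT}+O(\omega T)\Big).$$

In this range $R=\omega^2T$. This proves 3° when $\omega T\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant.

Now let $\omega T\ge\varepsilon_0$, so that $R$ and $R_1$ are comparable. We have $p\tau T^3=(\omega T)^2$ and $p^5T^3\le\tau/C$. For large $C$, Theorem 2 with $L=\varepsilon_0^{-2}$ gives the lower bound. The upper bound follows from (8) with $t=\min(1,(\omega T)^{-1/3})$, because $ps^2\le16p\le16R_1$.

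*Proof of 2°.* For $s\le4$, positivity follows from 3°. For $s>4$, let $Y$ be standard normal. Concavity of the logarithm gives

$$2\lambda\ge E\log\det F_0=E\log(1-p+psY^2)\ge p\,(\log s+E\log Y^2)>0,$$

since $E\log Y^2=-1.27\ldots>-\log4$.

The values of $z_2$ for which $\limsup k^{-1}\log|z_k|<\lambda$ lie on a line determined by $y(2),y(3),\dots$ By Lemma 1, $z_2$ misses this line wp1. Finally, $x_k$ and $z_k$ have the same upper growth rate, because $v_k=x_{k+1}-x_k$. ■

Formula (10) also gives the exact boundary in the limit of strong filtering. For fixed $a$ and $s$, the ratio $2\lambda/p$ tends to $s(T+\frac12)-1$ as $p\to0$.

### 3.4. Decreasing stepsizes and an integrator

When the pole reaches 1, the same mechanism acts even with the classical decreasing stepsizes.

**THEOREM 4.** *Let $y(k)=y(k-1)+e(k)$ be the first-order Gaussian system with $a=1$. Let $\tau(k)=\tau_0/(k+k_0)$, where $\alpha,\tau_0>0$ and $k_0>\alpha\tau_0$. For every $\theta_0$ and $\beta>0$ there is $C$ such that, for all large $K$,*

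$$P\Big(C^{-1}K^{1/6}\le\log\max_{k=K,K+1}|\theta(k)-\hat\theta|\le CK^{1/6}\Big)\ge1-\beta.$$

**Proof of Theorem 4.** The maximum is comparable to $|z_K|$. In the appendix we show that

$$E\log(1+|z_K|^2)=O(K^{1/6}), \tag{11}$$

and Markov's inequality gives the upper bound.

For the lower bound, fix a small $\epsilon>0$ and put $N=\lceil K^{2/3}\rceil$, $J=\lfloor K/N\rfloor$. We have $\gamma_k\sim\alpha\tau_0^2/k^2$ and $p_k=O(1/k)$. So for large $K$, Lemma 2 applies to all blocks starting at $jN$ with $\epsilon J\le j<J$, with $L$ and $\kappa$ independent of $K$. Let $G$ be the number of these blocks for which $|y(jN)|\le\kappa\sqrt N$.

The sequence $W_j=(y(jN)-y(0))/\sqrt N$ is a standard Gaussian random walk. By the Kallianpur–Robbins theorem [10], the number of $j<J$ with $|W_j|\le\kappa/2$, divided by $\kappa\sqrt J$, converges in law to the modulus of a standard normal variable. The indices $j<\epsilon J$ contribute at most $1+\kappa\sqrt{\epsilon J}$ to this number in expectation. Also $y(0)/\sqrt N\to0$. Hence, for large $K$,

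$$P(G\ge\kappa\epsilon^{1/4}\sqrt J)\ge1-3\epsilon^{1/4}.$$

Over the blocks counted by $G$, the sum of the variables $X$ minus their conditional means is a martingale with variance at most $EG=O(\sqrt J)$. Each conditional mean is at least $\kappa$. Since $\sqrt J\sim K^{1/6}$, there is $c(\epsilon)>0$ such that $\Sigma\ge c(\epsilon)K^{1/6}$ with probability at least $1-4\epsilon^{1/4}$.

Let $\Phi=F_{K-1}\cdots F_2$. By (6) and (7), for large $K$,

$$\log\|\Phi\|\ge\tfrac14c(\epsilon)K^{1/6}-O(\log K)$$

with probability at least $1-5\epsilon^{1/4}$.

Finally, $z_K=\Phi z_2+z'$, where $\Phi$ and $z'$ are functions of $y(2),y(3),\dots$ Projecting on the leading left singular vector of $\Phi$ gives $|z_K|\ge\|\Phi\|\operatorname{dist}(z_2,\ell)$, for a line $\ell$ determined by the same variables.

If a law on the plane charges no line, then by compactness the largest mass of a strip tends to zero with its width. Lemma 1 and dominated convergence therefore give $P(\operatorname{dist}(z_2,\ell)\le1/K)\to0$. Choosing $\epsilon$ small completes the proof. ■

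## 4. Choice of the coefficient α

We return to the stationary first-order system. The exponent of algorithm (*) is

$$E\log|1-sY^2|\le\tfrac12\log(1-2s+3s^2),$$

which is negative for $s<2/3$ and does not depend on $a$. The averaged matrix $EF_k$ of algorithm (**) is stable for all $s<1$ and $p\in(0,1)$. Algorithm (**) itself behaves differently.

**COROLLARY.** *There are absolute constants $c,C,C'>0$ with the following property. For the stationary first-order Gaussian system, and constant stepsizes with $\tau g\le c$ and $\alpha\tau<1$, algorithm (**) is*

- *stable if $\tau gT\le c$;*
- *unstable if $C\le\tau gT\le c\,(g/\alpha)^{5/4}$;*
- *stable if $\tau gT\ge C\,(g/\alpha)^{5/4}$.*

*In particular, all these stepsizes are stable if $\alpha\ge C'g$. If $C'T^{-4/5}\le\alpha/g\le1/C'$, all three cases occur, and the stable stepsizes do not form an interval.*

**Proof.** Since $p=(\alpha/g)s$, we have $p^5T^4/s=(\alpha/g)^5(sT)^4$. The three cases follow from Theorem 3 after changing the constants.

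Let $C'$ be large. If $\alpha\ge C'g$, the two stable ranges overlap. If $\alpha/g\le1/C'$, the middle range is nonempty. If also $\alpha/g\ge C'T^{-4/5}$, the third range begins at a stepsize with $\tau g\le C\,C'^{-5/4}\le c$ and $\alpha\tau<1$. ■

This gives an a priori rule for the first-order system. Taking $\alpha$ at least a fixed multiple of the output variance excludes the window, and requires no knowledge of the pole. The order of this requirement cannot be lowered uniformly in the pole.

## 5. Conclusions

For a first-order Gaussian autoregression, the stability boundary of the algorithm with filtering is given by (1), up to absolute factors. Under the coupling $p=\alpha\tau$, reducing a stable stepsize can make the algorithm unstable. Neither the associated differential equation nor the averaged recursion shows this.

The proofs also explain the exponents. On average, the error gains a fixed factor in each block of $N\approx(p\tau)^{-1/3}$ steps that the output spends within about $\sqrt N$ of zero. Such blocks have frequency of order $\sqrt{N/T}$. The resulting growth rate $(NT)^{-1/2}$ competes with the damping $p/2$. For a random walk with stepsizes of order $1/k$, about $k^{1/6}$ such blocks occur up to time $k$.

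For systems of higher order, only a sufficient condition for instability has been proved. Stability is understood throughout in the almost sure sense, and no bounds on moments of the error are claimed. The absolute constants have not been evaluated.

## Appendix

We prove (8)–(11). In the proofs of (8)–(10), $c$ and $C$ denote positive absolute constants, and $Y_k=y(k)/\sqrt g$. The vector $z_k$ there solves the homogeneous equation

$$x_{k+1}=x_k+v_k,\qquad v_{k+1}=(1-p)v_k-\nu_kx_k,\qquad \nu_k=\omega^2Y_k^2.$$

We take $z_0$ uniform on the unit circle and independent of $Y$. For a fixed matrix $\Phi$ we have $-\log2\le E\log|\Phi z_0|-\log\|\Phi\|\le0$. Therefore $\lambda=\lim k^{-1}E\log|z_k|$.

For a sequence $X_k$ bounded in $L^1$, let $\langle X\rangle$ be the limit of $k^{-1}\sum_{j<k}EX_j$ along a fixed free ultrafilter. This average is linear, monotone and invariant under time shifts. We write $\Delta$ for the forward difference. Note that $z_{k+1}$ is measurable with respect to $\mathcal F_k=\sigma(z_0,Y_0,\dots,Y_k)$.

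The Hermite polynomials $\xi=Y^2-1$ and $H=Y^4-6Y^2+3$ satisfy $E[\xi_{k+1}|\mathcal F_k]=a^2\xi_k$ and $E[H_{k+1}|\mathcal F_k]=a^4H_k$. For a bounded function $f(z)$, shift invariance gives $\langle\xi f\rangle=a^2\langle\xi(f+\Delta f)\rangle$, and similarly for $H$. Thus

$$\langle\xi f\rangle=(T-1)\langle\xi\,\Delta f\rangle,\qquad|\langle Hf\rangle|\le T\,|\langle H\Delta f\rangle|. \tag{12}$$

For $\mu\ge0$ and $b=1-p/2$, put

$$V_\mu(z)=\tfrac12(v+px)^2+\tfrac12v^2+b\mu x^2.$$

This form is comparable to $v^2+(p^2+\mu)x^2$, with absolute constants. Direct expansion gives

$$V_\mu(z_{k+1})-V_\mu(z_k)=-b(p-\mu)v^2-\nu(p-\nu)x^2+2b(\mu-\nu)xv, \tag{13}$$

where the right side is evaluated at time $k$.

**Proof of (8).** Define

$$\rho_t(y)=\begin{cases}(y^4+t^4)/(2t^2),&|y|<t,\\ y^2,&|y|\ge t.\end{cases}$$

This function increases with $|y|$, and its derivative is Lipschitz with constant 6. Moreover, $\max(y^2,t^2/2)\le\rho_t(y)\le y^2+t^2/2$.

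Write $\rho=\rho_t(Y_k)$, $\mu_k=\omega^2\rho$ and $V_k=V_{\mu_k}$. Since $\log r\le r-1$,

$$2\lambda\le\Big\langle\frac{V_k(z_{k+1})}{V_k(z_k)}-1\Big\rangle+\Big\langle\frac{V_{k+1}(z_{k+1})}{V_k(z_{k+1})}-1\Big\rangle. \tag{14}$$

Consider the sum of the first two terms of (13).

- If $s\rho\le1$, it is nonpositive.
- If $s\rho>1$, it is at most $\mu v^2+\nu^2x^2\le C\mu V_k\le Cps^2\rho^2V_k$.
- If $s\le1/8$ and $1\le|Y_k|\le2$, it is at most $-\frac p4(v^2+\mu x^2)\le-c\frac{p\omega^2}{p^2+\omega^2}V_k\le-\frac c2DV_k$.

For $s>1/8$ we have $D\le64ps^2$. So for every $s$, these two terms contribute at most $-cD+Cps^2$ to (14).

The third term of (13) vanishes unless $|Y_k|<t$, and then it is at most $C\omega tV_k$. It therefore contributes at most $C\omega t^2$.

Given $\mathcal F_k$, the variable $Y_{k+1}$ has mean $aY_k$ and variance $1/T$. Hence $E[\rho_t(Y_{k+1})|\mathcal F_k]\le\rho+3/T$. The second average in (14) is thus at most

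$$\frac CT\,E\frac{\omega^2}{p^2+\omega^2\rho}\le\frac {C'}T\min\Big(\frac sp,\frac1t\Big).$$

This proves (8).

**Proof of (9).** Take $V=V_{\omega^2}$ and $Q=p^2+\omega^2$. Then (13) becomes

$$\frac{\Delta V}V=-\frac{bp(1-s)v^2+p\omega^2x^2}V-\omega^2\xi f+\frac{\omega^4Y^4x^2}V,\qquad f=\frac{px^2+2bxv}V.$$

Let $\mathcal A=\langle v^2/V\rangle$. For $s\le1/2$, the average of the first term is at most $-p\mathcal A/8-cD$. The average of the last term is at most $C\omega^4/Q\le CsD$.

In the coordinates $Z=(\sqrt Q\,x,v)$, the function $\sqrt Qf$ is a ratio of quadratic forms with bounded coefficients, and its denominator is comparable to $|Z|^2$. It is therefore a Lipschitz function of $Z/|Z|$, with an absolute constant. We also have

$$|\Delta(Z/|Z|)|\le2|\Delta Z|/|Z|,\qquad|\Delta Z|\le2\sqrt Q\,|v|+\omega^2Y^2|x|.$$

It follows that $|\Delta f|\le C(|v|/\sqrt V+\omega^2Y^2/Q)$. By (12) and the Cauchy–Schwarz inequality,

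$$\omega^2|\langle\xi f\rangle|\le C\omega^2T\sqrt{\mathcal A}+CsTD.$$

Finally,

$$C\omega^2T\sqrt{\mathcal A}-p\mathcal A/8\le2C^2ps^2T^2\le2C^2D\,sT\,(p+s)T.$$

Since $2\lambda\le\langle\Delta V/V\rangle$, this proves (9).

**Proof of (10).** Write $(\omega x,v)=r(\cos\varphi,\sin\varphi)$. In these coordinates one step is multiplication by

$$I+\begin{bmatrix}0&\omega\\-\omega Y^2&-p\end{bmatrix}.$$

For any fixed trigonometric polynomial $f$, Taylor's formula gives

$$\Delta f(\varphi)=-\omega(1+\xi\cos^2\varphi)f'(\varphi)+O(p+\omega^2), \tag{15}$$

$$\Delta\log r=-\frac\omega2\xi\sin2\varphi-p\sin^2\varphi+\frac{\omega^2}2\Big(\sin^2\varphi+Y^4\cos^2\varphi-\frac{\xi^2}2\sin^22\varphi\Big)+O(\omega^3+p\omega). \tag{16}$$

The constants in these remainders are fixed polynomials in $|Y|$. The bounds also hold when the step matrix is far from $I$. Indeed, $f$ is bounded and the determinant is at least $1/2$, so $|\Delta\log r|$ is at most the logarithm of twice the norm of that matrix.

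Put $\vartheta=\omega T+p/\omega$. By (12) and (15), both $\langle\xi f\rangle$ and $\langle Hf\rangle$ are $O(\omega T)$. Averaging (15) and using $\langle\Delta f\rangle=0$, we then get $\langle f'\rangle=O(\vartheta)$.

Every trigonometric polynomial is its mean $\bar f$ plus a derivative. Every even polynomial $\mathcal P$ of degree at most 4 is a combination of $1$, $\xi$ and $H$. Hence

$$\langle \mathcal P(Y)f(\varphi)\rangle=\bar f\,E\mathcal P(Y)+O(\vartheta). \tag{17}$$

Using (12), (15) and (17), we find

$$\langle\xi\sin2\varphi\rangle=-2\omega(T-1)\langle(\xi+\xi^2\cos^2\varphi)\cos2\varphi\rangle+O(\omega T\vartheta)=-\omega(T-1)+O(\omega T\vartheta).$$

Averaging (16) now gives

$$\lambda=\frac{\omega^2}2(T-1)-\frac p2+\frac{\omega^2}2\Big(\frac12+\frac32-\frac12\Big)+O(\omega\vartheta^2),$$

which is (10).

**Proof of (11).** Here $z_k$ solves the full equation (4), $Ee^2=1$, and $\mathcal F_k=\sigma(y(0),\dots,y(k))$. Constants may depend on the parameters of Theorem 4. Put

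$$t_k=(k+1)^{1/3},\qquad\rho=\rho_{t_k}(y(k)),\qquad\mu_k=\gamma_k\rho,\qquad\nu=\gamma_ky(k)^2,$$

and let $V_k=v_k^2+\mu_k(x_k^2+1)$. The variable $x_{k+1}$ is $\mathcal F_k$-measurable. For $\tilde V=E[v_{k+1}^2|\mathcal F_k]+\mu_k(x_{k+1}^2+1)$, expansion gives

$$\begin{aligned}\tilde V-V_k&\le\mu_kv_k^2+\nu^2x_k^2+2(\mu_k-\nu+p_k\nu)|x_kv_k|+\gamma_k\nu\\&\le V_k\big(\mu_k+p_k\sqrt{\mu_k}+\gamma_k+\sqrt{\gamma_k}\,t_k\mathbf 1_{\{|y(k)|<t_k\}}\big).\end{aligned}$$

The sequence $\gamma_k$ decreases, and $\partial\rho_t/\partial(t^2)\le1/2$. Thus $E[\mu_{k+1}|\mathcal F_k]\le\gamma_k(\rho+4)$, and so $E[V_{k+1}|\mathcal F_k]\le(1+4/\rho)\tilde V$.

The density of $y(k)$ is at most $k^{-1/2}$, and $E\mu_k=O(1/k)$. Jensen's inequality therefore gives, for $k\ge1$,

$$E\log V_{k+1}-E\log V_k\le C\Big(\frac1k+\frac{t_k^2}{k^{3/2}}+\frac1{t_k\sqrt k}\Big)=O(k^{-5/6}).$$

Summing over $k$ and using $V_K\ge cK^{-2}(1+|z_K|^2)$ proves (11).
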